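# A short convergence proof for the price of anarchy in atomic congestion games with polynomial costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider atomic congestion games on a fixed network with fixed polynomial cost functions, in which the maximum individual demand $d_{max}$ is bounded. Wu, Möhring, Ren and Xu proved that the price of anarchy (PoA) of mixed Nash equilibria tends to $1$ as the total demand $T$ grows, whatever the degrees of the polynomials and the distribution of the demand. We give a short, self-contained proof. It rests on one convexity inequality and on measuring all loads against the total cost, and it needs no limit games and no result on non-atomic games. If the largest degree is $\beta\ge1$, the proof gives the rate $O(T^{-1/(\beta(\beta+1))})$, and the rate $O(T^{-1/\beta})$ when every origin-destination pair holds at least a fixed share of the demand. For polynomials of a common degree and $T\ge 1$, it bounds the PoA by $1+O((1+d_{max})/T)$, even if $d_{max}$ is unbounded.

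**Keywords:** atomic congestion games, mixed Nash equilibria, price of anarchy, convergence rates

## 1 Introduction

The price of anarchy (PoA, [Koutsoupias and Papadimitriou, 1999]) compares the cost of the worst equilibrium of a game with the least cost that coordination could achieve. For congestion games it is classically bounded over all networks and all demands. A traffic planner usually faces one network with a large demand, and for this situation the classical bounds can be far too pessimistic.

In *non-atomic* games, where demand is arbitrarily divisible, the PoA of a fixed network with polynomial costs tends to $1$ as the total demand $T$ grows ([Colini-Baldeschi et al., 2020], [Wu et al., 2021]). In *atomic* games each agent sends its whole demand along one path. Equilibria may then differ in cost and may require randomization. Nevertheless, [Wu et al., 2023] established the same convergence for atomic games with bounded individual demands.

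Their proof takes some twenty pages and builds on the non-atomic theory. Its difficulty is that arcs of different degrees interact with origin-destination (O/D) pairs whose demands grow at unrelated speeds. This raises the question whether that interaction can be estimated directly.

### 1.1 Our contribution

We show that it can. Our target is the main result of [Wu et al., 2023], Theorem 3.3 in the numbering of the arXiv version, which we use throughout. For fixed polynomial costs of largest degree $\beta$ and bounded individual demands, it states the following as $T\to\infty$.

- a) The cost of the expected flow of any mixed equilibrium, divided by the non-atomic optimum, tends to $1$.
- b) The PoA of mixed equilibria tends to $1$.
- c) If $\beta\ge1$, pure equilibria exist, and each O/D pair holds at least a fixed share of $T$, then their PoA is $1+O(T^{-1/(2\beta)})$.

Theorem 3.2 below contains all three statements. For $\beta\ge1$ it adds the rate $O(T^{-1/(\beta(\beta+1))})$ to a) and b). A rate without a condition on the shares was left open by Wu et al. It also improves the rate in c) to $O(T^{-1/\beta})$ and extends it to mixed equilibria.

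The idea is to compare every load with the *total cost* $S$ instead of the total demand. By convexity, the loss from selfishness is controlled by marginal costs. On an arc of degree $j$, the marginal cost is about $j+1$ times the cost. Hence, up to lower-order terms, an equilibrium can be inefficient only where an agent leaves an arc of degree $j$ underused in favor of a path that contains an arc of higher degree $j'$. The first arc has cost $O(S^{j/(j+1)})$, and the path carries flow $O(S^{1/(j'+1)})$. Their product is a power of $S$ with exponent less than $1$, so the loss is negligible.

Randomization and indivisibility only shift each load by a constant. The whole proof consists of (2.1), (3.1) and Appendices A.1–A.4. Beyond elementary convexity and Jensen's inequality, it uses no outside result.

The same estimate also covers polynomials of a common degree (Theorem 3.1), which Wu et al. treat by separate arguments.

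### 1.2 Related work

#### 1.2.1 Existence of equilibria

Pure equilibria exist when all agents have the same demand ([Rosenthal, 1973]), but can fail to exist otherwise (see [Harks and Klimm, 2012]). Mixed equilibria always exist ([Nash, 1950]).

#### 1.2.2 Worst-case bounds and marginal costs

For affine costs, the worst-case PoA is $4/3$ in non-atomic games ([Roughgarden and Tardos, 2002]) and $5/2$ in unweighted atomic games ([Christodoulou and Koutsoupias, 2005]).

Several of our ingredients are classical. The description of optima by marginal costs goes back to [Beckmann et al., 1956]. The optimality of non-atomic equilibria for monomials of one degree goes back to [Dafermos and Sparrow, 1969]. Roughgarden and Tardos compare marginal costs with multiples of the costs. Bounding an optimality gap by linearization is the device of [Frank and Wolfe, 1956]. Our moment bound, Lemma A.1, is the usual size-bias calculation. See [Bartroff et al., 2018] for that method and [Ahle, 2022] for sharper bounds of this type.

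#### 1.2.3 Convergence of the price of anarchy

[Colini-Baldeschi et al., 2020] proved convergence and power-law rates for non-atomic games with polynomial costs, under conditions on the demand shares. From them we take the idea of classifying a path by its arc of highest degree. Our proof of part c) also mirrors their distinction between slow paths and the others. [Wu et al., 2021] obtained convergence for arbitrary demands by an *asymptotic decomposition* into subgames, each with its own scaling and limit game.

[Feldman et al., 2016] and [Cominetti et al., 2023] relate games with many small agents to non-atomic games. The former obtain the non-atomic worst-case bounds in the limit, and the latter prove convergence of equilibria to those of a limit game.

The closest work is [Wu et al., 2023], and we know of no other proof of its main theorem. Parts a) and b) are derived there from the non-atomic convergence theorem, the asymptotic decomposition, an induction on seven simultaneous statements, and Chernoff-type bounds. Part c) has a separate proof, which uses the rates of Colini-Baldeschi et al. and the sensitivity analysis of [Wu and Möhring, 2021]. None of these tools is needed here.

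### 1.3 Outline of the paper

Section 2 fixes the model. Section 3 states the theorems and the two lemmas behind them, and Section 4 concludes. The proofs are in Appendix A.

## 2 Model and Preliminaries

### 2.1 Congestion games

A game consists of the following data.

- **(G1)** A finite set $A$ of arcs and a finite set $\mathcal K$ of O/D pairs. Each $k\in\mathcal K$ has a non-empty family $\mathcal P_k$ of non-empty subsets of $A$, called paths. These families are disjoint, and $\mathcal P$ is their union.
- **(G2)** For each arc, a continuous non-decreasing cost function $\tau_a:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$.
- **(G3)** For each $k$, a finite non-empty set $\mathcal U_k$ of agents with demands $w_i>0$.

We write $d_k=\sum_{i\in\mathcal U_k}w_i$, $T=\sum_kd_k$ and $d_{max}=\max_iw_i$.

The data (G1)–(G2) stay fixed, while (G3) varies. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on (G1)–(G2), and on the parameters $\upsilon$ and $\xi$ where these are assumed.

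### 2.2 Flows and their cost

A *non-atomic flow* is a vector $f=(f_p)_{p\in\mathcal P}\ge0$ with $\sum_{p\in\mathcal P_k}f_p=d_k$ for all $k$. Its arc loads and its total cost are
$$f_a=\sum_{p\ni a}f_p,\qquad C(f)=\sum_{a\in A}f_a\,\tau_a(f_a).$$
The flow is *atomic* if it arises by assigning each agent to a single path.

In a *mixed profile*, the agents draw their paths independently. We denote the resulting random atomic flow by $F$, and its expectation, a non-atomic flow, by $x$. Thus $F_a=\sum_iw_iX_{i,a}$, where $X_{i,a}$ indicates that agent $i$ uses arc $a$. The load $F_a^{-i}=F_a-w_iX_{i,a}$ of the other agents is independent of $X_{i,a}$.

### 2.3 Social optima and equilibria

Let $C^*$ and $C^*_{at}$ be the least costs of a non-atomic flow and of an atomic flow. Then $0<C^*\le C^*_{at}$.

A mixed profile is a *mixed Nash equilibrium* (NE) if every path $p$ that an agent $i\in\mathcal U_k$ draws with positive probability minimizes $\sum_{a\in p}\mathbb E\,\tau_a(F_a^{-i}+w_i)$ over $\mathcal P_k$. A *pure* NE is a mixed NE without randomness.

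If $x_p>0$, then some agent $i$ draws $p$ with positive probability. Since $F_a\le F_a^{-i}+w_i\le F_a+d_{max}$, every mixed NE satisfies
$$\sum_{a\in p}\mathbb E\,\tau_a(F_a)\le\sum_{a\in q}\mathbb E\,\tau_a(F_a+d_{max})\qquad\text{for all }p,q\in\mathcal P_k\text{ with }x_p>0.\tag{2.1}$$
We use no other consequence of the equilibrium condition.

### 2.4 The price of anarchy

With suprema over all mixed NE, put
$$\rho_{mix}=\sup\frac{\mathbb E\,C(F)}{C^*_{at}},\qquad\rho_{exp}=\sup\frac{C(x)}{C^*}.$$
Both ratios are at least $1$. If pure NE exist, restricting the first supremum to them defines the *atomic PoA* $\rho_{at}$, and $1\le\rho_{at}\le\rho_{mix}$. The *random PoA* of a mixed NE is $C(F)/C^*_{at}$.

## 3 Convergence results for the PoAs

Let each $\tau_a$ be a polynomial satisfying (G2), with degree $\beta_a$ and leading coefficient $\eta_a>0$. The other coefficients may have either sign. Put $\beta=\max_a\beta_a$.

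For $\beta_a\ge1$, the continuous function $(\tau_a(t)/\eta_a)^{1/\beta_a}$ equals $t+O(1)$ on $[0,\infty)$. Hence there is a constant $c\ge1$, depending only on the cost functions, with
$$\eta_a(t-c)_+^{\beta_a}\le\tau_a(t)\le\eta_a(t+c)^{\beta_a}\qquad\text{for all }t\ge0,\ a\in A.\tag{3.1}$$
Here $u_+=\max\{u,0\}$, and the convention $0^0=1$ covers constant costs. We define the *shift*
$$s=c+(\beta+1)\,d_{max}.$$

### 3.1 Polynomial cost functions of the same degree

**Theorem 3.1.** *Suppose that $\beta_a=\beta$ for all $a\in A$.*

*a) Both $\rho_{mix}$ and $\rho_{exp}$ are at most*
$$1+\frac{2(\beta+1)^2\,|\mathcal P|\sum_a\eta_a}{\min_a\tau_a(T/|\mathcal P|)}\cdot\frac{s\,(T+s)^\beta}{T}.$$
*For $T\ge1$, this is $1+O((1+d_{max})/T)$.*

*b) Let $T\ge1$ and $\theta>0$. The random PoA of any mixed NE is at most $1+O((1+d_{max})/T)+\theta$ with probability at least $1-O(\theta^{-1}\sqrt{d_{max}/T})$.*

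For $T\ge1$, part a) replaces the terms $\sqrt{d_{max}/T}$ and $(d_{max}/T)^{1/6}$ in Theorems 3.1 and 3.2b of [Wu et al., 2023] by $d_{max}/T$. Part b) with $\theta=(d_{max}/T)^{1/6}$ gives their Theorem 3.2a.

**Remark 3.1.** We do not reproduce the explicit constants of their Theorem 3.1. Its coefficient of $1/T$ does not depend on $|A|$, and it is too small. To see this, let one O/D pair send $99$ units over a single arc of cost $t$. Let a second pair send one unit over two disjoint paths of $10^6$ arcs each, with arc costs $t$ on the first path and $t+1$ on the second. Give all agents demand $1/(4N)$. Using only the first path is a pure NE, and comparison with a $3:1$ split gives $\rho_{at}\ge(99^2+10^6)/(99^2+875000)>1.14$. The printed bound tends to $1.09$ as $N\to\infty$.

### 3.2 Polynomial cost functions with arbitrary degrees

If $\beta=0$, agents use only cheapest paths of constant cost, and all the ratios equal $1$. The remaining case is the main theorem.

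**Theorem 3.2.** *Suppose that $\beta\ge1$ and that $d_{max}\le\upsilon$ for a constant $\upsilon$. As $T\to\infty$, the following hold uniformly over all agent sets and demands.*

*a) $\rho_{exp}=1+O\big(T^{-1/(\beta(\beta+1))}\big)$.*

*b) $\rho_{mix}=1+O\big(T^{-1/(\beta(\beta+1))}\big)$.*

*c) If moreover $d_k\ge\xi T$ for all $k$ and a constant $\xi>0$, then $\rho_{exp}$ and $\rho_{mix}$ are $1+O(T^{-1/\beta})$. So is $\rho_{at}$ whenever pure NE exist.*

The bound on $d_{max}$ cannot be replaced by $d_{max}/T\to0$, by Example 3.3 of [Wu et al., 2023]. The next example shows that, for $\beta\ge2$, the exponent in c) is best possible and the exponent in b) cannot exceed $1/\beta^2$.

**Example 3.1.** Let $\beta\ge2$. Take two parallel arcs with costs $t^\beta$ and $t^{\beta-1}$, and place $n^{\beta-1}$ and $n^\beta$ agents of unit demand on them, respectively. Both arcs have the same cost, so this is a pure NE. Its total cost is $\Theta(n^{\beta^2})$.

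Fix a small rational $\theta>0$, and let $n\to\infty$ with $\theta n$ an integer. Moving $\theta n^{\beta-1}$ agents to the second arc saves
$$\big(1-(1-\theta)^{\beta+1}-\beta\theta-o(1)\big)\,n^{\beta^2-1}=\Omega(n^{\beta^2-1}).$$
Hence $\rho_{at}-1=\Omega(1/n)=\Omega(T^{-1/\beta})$.

Now add an O/D pair with $n^{\beta^2}$ unit agents and a single private arc of cost $1$. The total cost keeps its order, while $T$ becomes $\Theta(n^{\beta^2})$. Then $\rho_{at}-1=\Omega(T^{-1/\beta^2})$.

**Remark 3.2.** Wu et al. note that their convergence results extend to real exponents. Our argument also gives $\rho_{exp}\to1$ and $\rho_{mix}\to1$ in that setting, without a rate. It suffices that $d_{max}\le\upsilon$ and that each $\tau_a$ satisfies (G2) and is either constant or asymptotic to $\eta_at^{\beta_a}$ with real $\eta_a,\beta_a>0$. See Appendix A.6.

### 3.3 The two lemmas behind the theorems

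Fix a mixed NE with random flow $F$ and expected flow $x$. Define
$$z_a=x_a+s,\qquad g_a=\eta_a(x_a-c)_+^{\beta_a},\qquad h_a=\eta_az_a^{\beta_a},\qquad S=\sum_{a\in A}z_ah_a.$$
The numbers $g_a\le h_a$ are lower and upper estimates for the cost of arc $a$, and $S$ is an upper estimate for the total cost. The first lemma removes all randomness.

**Lemma 3.1.**

*a) $C(x)\le S$ and $\mathbb E\,C(F)\le S$.*

*b) $\sum_{a\in p}g_a\le\sum_{a\in q}h_a$ for all $p,q\in\mathcal P_k$ with $x_p>0$.*

By part a) and $C^*\le C^*_{at}$, any upper bound on $S/C^*$ that is valid for all mixed NE also bounds $\rho_{exp}$ and $\rho_{mix}$. The second lemma supplies such a bound. Call $\beta_p=\max_{a\in p}\beta_a$ the *degree* of the path $p$.

**Lemma 3.2.**
$$S-C^*\le2(\beta+1)^2s\sum_{a\in A}h_a+\beta\sum_{\substack{p\in\mathcal P,\ a\in A\\ \beta_a<\beta_p}}x_p\,h_a.\tag{3.2}$$

The first sum accounts for lower-order coefficients, indivisibility and randomization. The second accounts for the interaction of different degrees, and it is empty when all degrees agree. Both theorems follow by estimating these terms one at a time.

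## 4 Summary

On a fixed network with polynomial costs and bounded individual demands, the convergence of the PoA follows from the single inequality (3.2). Its error terms are bounded by powers of $S$ with exponents below $1$. The relative growth of the O/D demands therefore never has to be examined, except for the faster rate in Theorem 3.2c.

For $\beta\ge2$ and unrestricted demand shares, the best exponent that holds for all networks lies between $1/(\beta(\beta+1))$ and $1/\beta^2$. We have not determined it.

## A Detailed Proofs

### A.1 A stochastic inequality

**Lemma A.1.** *For every mixed profile, every arc $a$, every integer $j\ge0$ and every $r\ge0$,*
$$\mathbb E(F_a+r)^j\le(x_a+r+j\,d_{max})^j.$$

*Proof.* We use induction on $j$, for all $r$ at once. The case $j=0$ is trivial. By independence,
$$\mathbb E\big[X_{i,a}(F_a+r)^j\big]=\mathbb E[X_{i,a}]\cdot\mathbb E(F_a^{-i}+w_i+r)^j\le\mathbb E[X_{i,a}]\cdot\mathbb E(F_a+r+d_{max})^j.$$
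Multiply by $w_i$, sum over $i$, and add $r\,\mathbb E(F_a+r)^j$. With the induction hypothesis, this gives
$$\mathbb E(F_a+r)^{j+1}\le(x_a+r)\,\mathbb E(F_a+r+d_{max})^j\le\big(x_a+r+(j+1)d_{max}\big)^{j+1}.\qquad\square$$

### A.2 Proof of Lemma 3.1

a) By (3.1), $t\,\tau_a(t)\le\eta_a(t+c)^{\beta_a+1}$. Taking $t=x_a$ gives $C(x)\le S$. Taking $t=F_a$ and applying Lemma A.1 with $j=\beta_a+1$ and $r=c$ gives $\mathbb E\,C(F)\le S$.

b) The function $(t-c)_+^{\beta_a}$ is convex, so (3.1) and Jensen's inequality give $\mathbb E\,\tau_a(F_a)\ge g_a$. By (3.1) and Lemma A.1 with $j=\beta_a$ and $r=c+d_{max}$, we have $\mathbb E\,\tau_a(F_a+d_{max})\le h_a$. Insert both bounds into (2.1). $\square$

### A.3 Proof of Lemma 3.2

Let $m_a=(\beta_a+1)h_a$, which is the derivative of the convex function $\eta_at^{\beta_a+1}$ at $z_a$. Put $m_p=\sum_{a\in p}m_a$. For $p\in\mathcal P_k$, let $q(p)$ be a path minimizing $m_q$ over $q\in\mathcal P_k$.

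**Step I: Linearization.** Let $y$ be a non-atomic flow of cost $C^*$. By (3.1), the tangent inequality at $z_a$, and $c\le s$,
$$y_a\tau_a(y_a)\ge\eta_a(y_a-c)_+^{\beta_a+1}\ge z_ah_a+m_a\big((y_a-c)_+-z_a\big)\ge z_ah_a+m_a(y_a-x_a-2s).$$
Summing over all arcs gives $S-C^*\le2s\sum_am_a+\sum_pm_p(x_p-y_p)$. The flows $x$ and $y$ route the same demands, so $\sum_py_pm_p\ge\sum_px_pm_{q(p)}$. Hence
$$S-C^*\le2s(\beta+1)\sum_ah_a+\sum_px_p\big(m_p-m_{q(p)}\big).\tag{A.1}$$

**Step II: The equilibrium condition.** Let $x_p>0$ and $q=q(p)$. By Lemma 3.1b,
$$m_p\le(\beta_p+1)\sum_{a\in p}h_a\le(\beta_p+1)\sum_{a\in q}h_a+(\beta+1)\sum_{a\in p}(h_a-g_a).$$
Subtracting $m_q$ turns the first term on the right into $\sum_{a\in q}(\beta_p-\beta_a)h_a$. In this sum, only arcs with $\beta_a<\beta_p$ contribute positively. Therefore
$$m_p-m_q\le\beta\sum_{a\in A:\ \beta_a<\beta_p}h_a+(\beta+1)\sum_{a\in p}(h_a-g_a).\tag{A.2}$$

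**Step III: The effect of the shift.** Write $(x_a-c)_+=(1-u)z_a$, so that $0\le u\le\min\{1,2s/z_a\}$. Then $g_a\ge(1-u)^\beta h_a\ge(1-\beta u)h_a$. As $x_a\le z_a$, we obtain
$$\sum_px_p\sum_{a\in p}(h_a-g_a)=\sum_ax_a(h_a-g_a)\le2s\beta\sum_ah_a.\tag{A.3}$$
Inserting (A.2) and (A.3) into (A.1) yields (3.2). $\square$

### A.4 Proof of Theorem 3.2

Here $s=O(1)$, and (3.2) has a fixed number of terms. It suffices to prove $S-C^*=O(S\,T^{-\gamma})$ for the stated exponent $\gamma$, because then $S/C^*=1+O(T^{-\gamma})$ as $T\to\infty$. We assume $T\ge1$.

**Proof of a) and b).** Some arc has load at least $T/|\mathcal P|$, and every $z_a$ is at least $1$. Hence $S=\Omega(T)$.

Every arc satisfies $\eta_az_a^{\beta_a+1}\le S$. Every path $p$ contains an arc $b$ of degree $\beta_p$, and $x_p\le z_b$. Thus
$$h_a=O\big(S^{1-\frac1{\beta_a+1}}\big),\qquad x_p=O\big(S^{\frac1{\beta_p+1}}\big).\tag{A.4}$$
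Put $\gamma=\frac1{\beta(\beta+1)}$. Then $\frac1{\beta_a+1}\ge\gamma$ for all arcs, and for $\beta_a<\beta_p$ we have
$$\frac1{\beta_a+1}-\frac1{\beta_p+1}\ge\frac1{\beta_p}-\frac1{\beta_p+1}\ge\gamma.$$
So every term in (3.2) is $O(S^{1-\gamma})=O(S\,T^{-\gamma})$.

**Proof of c).** For each $k$, choose $q_k\in\mathcal P_k$ with $x_{q_k}\ge\xi T/|\mathcal P|$, and let $\mu=\max_k\beta_{q_k}$. An arc of degree $\mu$ then has load $\Omega(T)$, so $S=\Omega(T^{\mu+1})$.

We claim that $h_a=O(T^\mu)$ for every arc. If $x_a=0$, then $h_a=O(1)$. Otherwise $a$ lies on a path $p\in\mathcal P_k$ with $x_p>0$. Since all $z_b$ are $O(T)$, Lemma 3.1b gives
$$g_a\le\sum_{b\in q_k}h_b=O(T^\mu).$$
The claim follows because $z_a\le(x_a-c)_++2s$, and so $h_a=O(g_a+1)$.

Now consider a term $x_ph_a$ with $\beta_a<\beta_p$.

- If $\beta_p\le\mu$, then $x_ph_a=O(T\cdot T^{\mu-1})=O(T^\mu)$.
- If $\beta_p>\mu$, apply the claim to an arc of degree $\beta_p$ on $p$. This gives $x_p=O(T^{\mu/\beta_p})$, where $\mu/\beta_p\le1-1/\beta_p\le1-1/\beta$. So $x_ph_a=O(T^{\mu+1-1/\beta})$.

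Every term in (3.2) is therefore $O(T^{\mu+1-1/\beta})=O(S\,T^{-1/\beta})$. The statement on $\rho_{at}$ follows from $\rho_{at}\le\rho_{mix}$. $\square$

### A.5 Proof of Theorem 3.1

a) The second sum in (3.2) is empty, and $h_a\le\eta_a(T+s)^\beta$. Every flow has an arc with load at least $T/|\mathcal P|$, so
$$C^*\ge\frac T{|\mathcal P|}\min_a\tau_a(T/|\mathcal P|).$$
Dividing (3.2) by $C^*$ gives the explicit bound. For $T\ge1$ we have $\tau_a(T/|\mathcal P|)=\Omega(T^\beta)$ and $s=O(1+d_{max})=O(T)$, which gives its order.

b) The polynomials $t\,\tau_a(t)$ have derivatives of size $O(T^\beta)$ on $[0,T]$. Also $\operatorname{Var}F_a\le d_{max}\,x_a\le d_{max}T$. Hence
$$\mathbb E\,|C(F)-C(x)|=O\big(T^\beta\sqrt{d_{max}T}\big)=O\big(C^*\sqrt{d_{max}/T}\big).$$
By Markov's inequality, $C(F)\le C(x)+\theta C^*$ holds with the stated probability. On this event, $C(F)/C^*_{at}\le\rho_{exp}+\theta$, and a) applies. $\square$

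### A.6 Proof of Remark 3.2

Put $\beta_a=0$ for constant costs, and let $\beta\ge1$ now be an integer upper bound on all $\beta_a$. Fix $0<\varepsilon<1/(2\beta+2)$. Three changes are needed.

1. For large $c$, (3.1) holds with a factor $1-\varepsilon$ on the left and a factor $1+\varepsilon$ on the right.
2. Chebyshev's inequality replaces Jensen's. Since $\operatorname{Var}F_a\le\upsilon x_a$, we have $\mathbb E\,\tau_a(F_a)\ge(1-\upsilon x_a^{-1/3})\,\tau_a(x_a-x_a^{2/3})$ for $x_a\ge1$. After enlarging $c$, this gives $\mathbb E\,\tau_a(F_a)\ge(1-\varepsilon)g_a$ for $x_a>c$. The same bound is trivial for $x_a\le c$.
3. Lemma A.1 holds for real $j>0$ with $\lceil j\rceil d_{max}$ in place of $j\,d_{max}$, because $\mathbb EY^j\le(\mathbb EY^{\lceil j\rceil})^{j/\lceil j\rceil}$ for $Y\ge0$.

Lemma 3.1a then holds with $(1+\varepsilon)S$ in place of $S$, and Lemma 3.1b holds with a factor $1-2\varepsilon$ on the left. Appendix A.3 now yields (3.2) with $C^*/(1-\varepsilon)$ in place of $C^*$ and with the additional term $2\varepsilon(\beta+1)S$ on the right.

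By (A.4), all other terms on the right are $O(S^\alpha)$ for some $\alpha<1$, with constants that may depend on $\varepsilon$. As before, $S=\Omega(T)$. So the upper limits of $\rho_{exp}$ and $\rho_{mix}$ are at most
$$\frac{1+\varepsilon}{(1-\varepsilon)\big(1-2\varepsilon(\beta+1)\big)}.$$
Letting $\varepsilon\to0$ completes the proof. $\square$
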